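# LEARNED PARTITIONING FOR PROBABILISTIC BRANCH AND BOUND: MATCHING THE LARGEST M-ARY SUBREGION INSIDE A LEVEL SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Probabilistic branch-and-bound (PBnB) seeks a subregion in which most points belong to a quantile level set of a noisy black-box function. We determine the computation needed to compete with the best choice of coordinates to split. The objective is any measurable function on the $n$-dimensional cube, the noise is symmetric with a known resolution, and subregions arise from repeated equal $M$-way splits. Suppose that a subregion of volume $v$ lies inside the level set, with a margin for estimation error. For fixed $M$, fixed statistical parameters and any fixed concentration below one, we find a subregion that is at least as large and has that concentration in time $\mathrm{poly}(n)\,(1/v)^{O(\log\log\log(1/v))}$. For $M=2$, the order of this exponent is optimal under the randomized Gap Exponential Time Hypothesis. Under the same hypothesis, the optimal order rises to $\log\log(1/v)$ if the competing subregion is only highly concentrated. The main tool is a dimension-free correlation inequality for spread random sets.

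## 1 INTRODUCTION

A designer who works with a simulation model often needs a range of acceptable values for each variable. Such ranges form a box. Its volume measures the freedom left to the designer, and its *concentration*, the fraction of its points that are good designs, measures its reliability. The problem is to find a large box of high concentration when the objective can only be sampled with noise.

Zabinsky, Wang, Prasetio, Ghate, and Yen (2011) introduced PBnB for this purpose. They define the good designs by a quantile of the objective and assume no smoothness. Their implementation splits the longest side of a subregion, and they close by asking for more intelligent partitioning schemes. The choice matters greatly in high dimension. If the level set is $[0,M^{-2})\times[0,1)^{n-1}$, two splits describe it exactly. Under the longest-side rule, every subregion of concentration above one half has volume at most $M^{-n-1}$.

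We present an algorithm, *learned-partition PBnB* (LPBnB), that competes with all rules for choosing the coordinate. Consider subregions of depth at most $k$, whose volume is at least $v=M^{-k}$. Examining all of them takes $n^{\Theta(k)}$ time for large $n$. Examining one split at a time can fail, because no single split need change the concentration. LPBnB instead freezes a random set of digits of a sampled point and tests whether the resulting set lies inside the level set. It then branches on groups of digits that occur unusually often in successful tests.

LPBnB belongs to the family of partitioning methods that includes nested partitions (Shi and Ólafsson 2000). Later analyses of PBnB bound the volume that is incorrectly pruned or maintained (Zabinsky and Huang 2020), and sample complexities are known under smoothness assumptions (Bachoc, Cesari, and Gerchinovitz 2021). These results do not compare the partition with the best available one. Heuristics for large concentrated boxes appear in statistics (Friedman and Fisher 1999) and in engineering design (Zimmermann and von Hoessle 2013).

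The closest guarantees concern Boolean functions. Certification algorithms (Blanc, Lange, and Tan 2021; Blanc, Koch, Lange, and Tan 2022) assume a bound on the certificate complexity of the whole function. We assume nothing about the structure of the function outside one unknown subregion. Blanc, Lange, Qiao, and Tan (2021) learn near-optimal decision trees, but their error is absolute, and at error $v$ their time bound is quasi-polynomial in $1/v$. Gopalan, Levin, and Wieder (2020) find skewed subcubes of a distribution from samples, with an exponent of $n$ that grows with $k$.

Our main result is Theorem 11. With probability $1-\alpha$, LPBnB returns subregions of concentration at least $1-3\varepsilon$. Every subregion of depth at most $k$ that lies inside the level set, with the margin specified in (2), is contained in one of them. Apart from factors that depend on the noise, the margin and $\alpha$, the number of evaluations is nearly linear in $n$ times

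$$\bigl(M\ln(2k/\varepsilon)\bigr)^{O(k)}\varepsilon^{-O(1)} .$$

This is polynomial in $1/v$ and $1/\varepsilon$ once $M\ge\ln(2k/\varepsilon)$. Proposition 3 gives a simpler method with base $kM/\varepsilon$, which also competes with subregions that are not inside the level set. Theorem 13 shows that for $M=2$ and fixed small $\varepsilon$ both bounds are optimal up to the constant in the exponent, assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH).

The reduction of the base from $k$ to $\ln k$ rests on Theorem 7, a correlation inequality derived from the spread lemma of Alweiss, Lovett, Wu, and Zhang (2021). That lemma concerns small sets and exact containment. Our frozen sets have size proportional to $n$, and sampling can verify containment only approximately. Theorem 7 overcomes both obstacles.

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 constructs the hard test problems, and Section 5 concludes.

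## 2 PROBABILISTIC BRANCH-AND-BOUND WITH LEARNED PARTITIONS

Let $S=[0,1)^n$ with volume $\nu$, and let $f:S\to\mathbb R$ be a measurable objective to be minimized. A finite grid with $M^d$ values per coordinate is covered by taking $f$ constant on cells. Each evaluation at $x$ returns an independent copy of a random variable $g(x,\xi_x)$, whose law depends measurably on $x$. We assume that this law is symmetric about $f(x)$ and that, for known $\Delta\ge0$ and $\kappa>0$,

$$P\bigl(|g(x,\xi_x)-f(x)|\le\Delta\bigr)\ge\kappa\quad\text{for all }x\in S. \tag{1}$$

Deterministic functions have $\Delta=0$ and $\kappa=1$.

The target threshold is $y(\delta,S)=\min\{y:\nu(f\le y)\ge\delta\}$. For $0<\delta_1<\delta<1$, define the target set and the *inner target set* by

$$L=\{x:f(x)\le y(\delta,S)\},\qquad L^-=\{x:f(x)\le y(\delta_1,S)-4\Delta\}. \tag{2}$$

The concentration of a set $\sigma$ is $\mathscr C(\sigma)=\nu(\sigma\cap L)/\nu(\sigma)$.

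Fix integers $M\ge2$ and $k\ge1$. Let $I_0=\{1,\dots,n\}\times\{1,\dots,k\}$, where $(i,j)$ denotes the $j$th base-$M$ digit of coordinate $i$. For $H\subseteq I_0$, let $\sigma(x,H)$ be the set of points that agree with $x$ on the digits in $H$. It has volume $M^{-|H|}$ and is easy to sample.

Call $H$ *closed* if it contains, with each digit, all earlier digits of the same coordinate. For closed $H$, the box $\sigma(x,H)$ is a *subregion of depth* $|H|$. The subregions of depth at most $k$ are exactly the boxes obtainable by at most $k$ equal $M$-way splits along coordinates. There are at most $(2nM)^k$ of them.

We also need notation for random subsets of a finite set. Under $\mu_p$, each element is included independently with probability $p$. For $p\le t$, the *nested law* $P_{p,t}$ is the law of $(A,D)$, where $D\sim\mu_t$ and $A$ retains each element of $D$ independently with probability $p/t$. A random set $G$ is *$\theta$-spread* if $P(B\subseteq G)\le\theta^{|B|}$ for every $B$.

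Given $0<\varepsilon\le1/4$, set

$$\beta=\frac1{20000\,M\ln(2k/\varepsilon)},\qquad p=\beta^2,\qquad \zeta=\beta^k\varepsilon,\qquad\Lambda=\ln(1/\zeta), \tag{3}$$

$$\tau=\zeta^6,\qquad J=\lceil\zeta^{-501}\rceil,\qquad\eta=\zeta^{504}.$$

For a function $h$ on subsets with values in $[0,1]$, write

$$h[B]=E\bigl[h(A)\mathbf 1\{B\subseteq A\}\bigr],\qquad A\sim\mu_p .$$

We call $h$ *spread* if $h[B]\le(4\beta)^{|B|}h[\emptyset]$ for every $B$. The algorithm is as follows.

**Learned-Partition Probabilistic Branch-and-Bound (LPBnB)**

**Step 0: Initialize.** Choose $0<\alpha<1$. Draw $N_0=\lceil2\ln(8/\alpha)/(\delta-\delta_1)^2\rceil$ uniform points. At each, take the median of $R_0$ replications, where $R_0$ is the least odd integer at least $2\kappa^{-2}\ln(8N_0/\alpha)$. Let $\hat y$ be the $\lceil N_0(\delta+\delta_1)/2\rceil$th smallest median.

Let $R$ be the least odd integer at least $2\kappa^{-2}\ln(1/\eta)$. To *test* a point, take the median of $R$ fresh replications. The point *passes* if this median is at most $\hat y-2\Delta$.

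Perform $N_1=\lceil\zeta^{-2}(k\ln(2nM)+\ln(4/\alpha))\rceil$ independent *dives*, each consisting of Steps 1–4.

**Step 1: Anchor.** Draw $x$ uniformly from $S$ and set $H=\emptyset$.

**Step 2: Sample.** Record $\sigma(x,H)$, and end the dive if $|H|=k$. For $A\subseteq I_0\setminus H$, let $q_x(A)$ be the probability that $J$ independent uniform points of $\sigma(x,H\cup A)$ all pass. Start with $h=q_x$ and an empty list, and repeat the following.

1. Estimate $h[\emptyset]$. If the estimate is below $2\tau$, go to Step 4.
2. Apply the search of Lemma 2 below to $h$ under $\mu_p$, with $\gamma=\tau$. The *candidates* are the nonempty subsets of those returned sets $B_1$ that satisfy $\beta^{|B_1|}\ge\tau$.
3. Estimate $h[B]$ for each candidate. A candidate *qualifies* if its estimate is at least $2\beta^{|B|}$ times the estimate of $h[\emptyset]$.
4. Append a qualifying $B$ to the list, with repetitions allowed, and halve $h(A)$ for all $A\supseteq B$.

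One unbiased observation of $h(A)$ takes $J$ tests. All estimates are made to within $\tau^2/10$. Sample sizes are chosen so that, with probability at least $1/2$, all searches and estimates in one execution of Step 2 are correct.

**Step 3: Prune.** End the dive as soon as no candidate qualifies in a round of Step 2, or the list becomes longer than $13\Lambda/\tau$.

**Step 4: Branch.** End the dive if the list $B_1,B_2,\dots$ is empty. Otherwise choose an index $l$ with probability proportional to $\beta^{|B_l|}$. Delete each element of $B_l$ independently with probability $\beta$, and call the remainder $B^*$. Replace $H$ by the smallest closed set containing $H\cup B^*$. End the dive if $B^*=\emptyset$ or $|H|>k$, and otherwise return to Step 2.

**Step 5: Stop.** For every recorded subregion, estimate the probability that a uniform point fails the test. Use accuracy $\varepsilon/2$ and joint confidence $1-\alpha/4$. Return the subregions whose estimates are at most $3\varepsilon/2$.

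The halving in Step 2 prevents a few frequent sets from hiding all the others. This reweighting idea is due to Clarkson (1995) and Brönnimann and Goodrich (1995).

## 3 PERFORMANCE ANALYSIS FOR LPBNB

We first deal with the noise and obtain a baseline guarantee in Proposition 3. We then prove the correlation inequality, Theorem 7, and use it to analyze the branching rule. Running times count evaluations, uniform random draws and arithmetic operations at unit cost.

Given $\hat y$, let $z(x)$ be the probability that $x$ fails the test, and let $\phi(\sigma)$ be the average of $z$ over $\sigma$.

**Lemma 1** With probability at least $1-\alpha/2$ over Step 0, we have $z\ge1-\eta$ outside $L$ and $z\le\eta$ on $L^-$.

*Proof.* By symmetry and (1), a replication exceeds $f(x)+\Delta$ with probability at most $(1-\kappa)/2$. By Hoeffding's inequality, the median of an odd number $r$ of replications does so with probability at most $e^{-r\kappa^2/2}$. The same bound holds below $f(x)-\Delta$. Hence all $N_0$ medians are accurate to $\Delta$, except with probability $\alpha/4$.

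We have $\nu(f\le y(\delta,S))\ge\delta$ and $\nu(f<y(\delta_1,S))\le\delta_1$. By Hoeffding's inequality again, the chosen order statistic of the true values lies in $[y(\delta_1,S),y(\delta,S)]$, except with probability $\alpha/4$. Outside these two events,

$$y(\delta_1,S)-\Delta\le\hat y\le y(\delta,S)+\Delta .$$

A point outside $L$ can then pass only if its median is below $f(x)-\Delta$. A point of $L^-$ can fail only if its median exceeds $f(x)+\Delta$. Each event has probability at most $\eta$. ∎

The next lemma is the search of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993). Consider a product of $N$ probability spaces with at most $M$ points each. On each factor fix a real orthonormal basis containing the constant $1$. Let $\chi_a$ be the product basis and $\hat h(a)=E[h\chi_a]$. The *support* of $a$ is the set of factors on which $\chi_a$ is nonconstant. Under $\mu_p$ the indices are sets, with

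$$\chi_B(A)=\prod_{e\in B}\frac{\mathbf 1\{e\in A\}-p}{\sqrt{p(1-p)}} .$$

**Lemma 2** Suppose that $h$ can be observed at any point through independent unbiased observations in $[0,1]$, and let $0<\gamma,\alpha'<1$. With $O(NM\gamma^{-6}\ln(NM/(\gamma\alpha')))$ observations, one can list at most $4/\gamma^2$ indices that, with probability at least $1-\alpha'$, include every $a$ with $|\hat h(a)|\ge\gamma$.

*Proof.* For a prefix $a$ on the first $j$ factors, the sum of $\hat h(a')^2$ over its extensions $a'$ equals

$$E\bigl[h(X,Z)h(X',Z)\chi_a(X)\chi_a(X')\bigr].$$

Here $X,X'$ are independent samples of the first $j$ factors, and $Z$ is an independent sample of the rest. The corresponding estimator has second moment at most one, so a median of means estimates the sum to within $\gamma^2/4$.

Extend prefixes one factor at a time, keeping those with estimate at least $\gamma^2/2$. If the estimates are correct, all required prefixes survive, and Parseval's identity leaves at most $4/\gamma^2$ survivors at each stage. Discard any excess. A union bound completes the proof. ∎

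This search already gives a method with polynomial dependence on $n$. Recursion on large Fourier coefficients was used for a related problem by Gopalan, Levin, and Wieder (2020).

**Proposition 3** After Step 0, in time $\mathrm{poly}(n)\,\kappa^{-2}\ln(2/\alpha)\,(kM/\varepsilon)^{O(k)}$, one can find a subregion $\sigma$ of depth at most $k$ such that, with probability at least $1-\alpha$,

$$\mathscr C(\sigma)\ge\frac{\nu(\sigma^*\cap L^-)}{\nu(\sigma^*)}-3\varepsilon$$

for every subregion $\sigma^*$ of depth at most $k$.

*Proof.* Put $\Theta=2kM^2/\varepsilon$ and grow a tree from $S$. At a node $\sigma$, expand the conditional mean of $z$ given the free digits in $I_0$. For each $d\le k$, apply Lemma 2 with $\gamma=\Theta^{-d}$. For every returned index with support of size $d$, fix that support and all preceding free digits in every possible way. The resulting subregions of depth at most $k$ are the children of $\sigma$.

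At most $M^j\sum_{d\le j}4\Theta^{2d}\le\Theta^{3j}$ children lie $j$ levels below their parent. The tree therefore has at most $(4\Theta^3)^k$ nodes. Run the searches with joint confidence $1-\alpha/4$.

Let $\sigma^*$ minimize $\phi$, and suppose that $\sigma\supseteq\sigma^*$ and $\phi(\sigma)>\phi(\sigma^*)+\varepsilon$. The difference $\phi(\sigma^*)-\phi(\sigma)$ is the sum of the nonconstant terms supported on the additional digits of $\sigma^*$. At most $(kM)^d$ such terms have support of size $d$, and they satisfy $|\chi_a|\le M^{d/2}$. Since $\sum_{d\ge1}(kM^{3/2}/\Theta)^d\le\varepsilon$, one has a coefficient of magnitude at least $\Theta^{-d}$. Thus a child of $\sigma$ contains $\sigma^*$.

It follows that some node has $\phi\le\phi(\sigma^*)+\varepsilon$. Estimate $\phi$ at all nodes to within $\varepsilon/2$, with joint confidence $1-\alpha/4$, and return the best. By Lemma 1, the loss in concentration is at most $2\varepsilon+2\eta\le3\varepsilon$. ∎

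To replace the base $k$ by $\ln k$, we use the spread lemma (Alweiss, Lovett, Wu, and Zhang 2021; Frankston, Kahn, Narayanan, and Park 2021; Rao 2020).

**Lemma 4** Let $G$ be $\theta$-spread with $|G|\le m$, where $m\ge2$. If $0<\varepsilon'<1$ and $70\,\theta\ln(m/\varepsilon')\le t\le1$, then $V\sim\mu_t$ contains a set from the support of $G$ with probability at least $1-\varepsilon'$.

*Proof.* Theorem 3 of Bell (2023) gives this conclusion at $t=48\theta\log_2(m/\varepsilon')$, unless some family $\mathcal B$ with $\sum_{B\in\mathcal B}\theta^{|B|}\le1/2$ has a member inside every set of the support. Such a family would give $1\le\sum_{B\in\mathcal B}P(B\subseteq G)\le1/2$. ∎

A small part of the support is enough to retain spreadness.

**Lemma 5** If $G$ is $\theta$-spread with $\theta\le1$ and $|G|\le m$, then at most $\lceil4(2/\theta)^m\rceil$ sets from its support carry a $3\theta$-spread law.

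*Proof.* Draw $N=\lceil4(2/\theta)^m\rceil$ independent copies $G_j$. Call $j$ bad if some nonempty $B\subseteq G_j$ lies in at least $2N\theta^{|B|}$ other copies. For given $B$, Chebyshev's inequality bounds this probability by $1/(N\theta^{|B|})\le2^{-m}/4$. Thus $j$ is bad with probability at most $1/4$, and some outcome has at least $3N/4$ good indices.

Choose a good index uniformly. A nonempty $B$ contained in a good copy lies in at most $2N\theta^{|B|}+1\le\frac94N\theta^{|B|}$ copies. Its probability of being contained in the chosen set is therefore at most $3\theta^{|B|}\le(3\theta)^{|B|}$. ∎

The following lemma removes the dimension. It shows that, in the presence of a denser random set $W$, a small fragment of $A$ can take the place of $A$. The use of fragments follows Park and Pham (2024), and resampling from the union follows Mossel, Niles-Weed, Sun, and Zadik (2022). Here the resampled set is coupled to avoid $A\setminus W$, so the size of the fragment is governed by relative entropy alone. We write KL for relative entropy and $\mathrm{kl}$ for its Bernoulli form.

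**Lemma 6** Let $0<t<1$ and $u=p+t-pt$, and assume $r=p/u\le1/8$. Suppose that the law of $(A,W)$ has density at most $e^K$ with respect to $\mu_p\times\mu_t$. On an extended probability space there are a set $A'$ with the law of $A$ and a set $G\subseteq A$ such that

$$E|G|\le\frac{4K}{\ln(1/(4r))},\qquad \mathrm{KL}\bigl(\mathrm{law}(A',W\cup G)\,\big\|\,P_{p,t}\bigr)\le9K. \tag{4}$$

*Proof.* Let $U=A\cup W$ and $F=A\setminus W$. Under $\mu_p\times\mu_t$ we have $U\sim\mu_u$. Given $U$, the sets $A$ and $F$ then have laws $\mu_r$ and $\mu_s$ on $U$, where $s=(u-t)/u\le r$. The actual laws of $U$, $(U,A)$ and $(U,F)$ each have relative entropy at most $K$ from these reference laws.

Draw $U$, and construct $A'$ and $F$ one element at a time. Let $a_e$ be the conditional probability that $e\in A$, given $U$ and given that $A$ agrees with $A'$ on earlier elements. Let $b_e$ be the conditional probability that $e\in F$, given $U$ and the earlier part of $F$. Using a fresh uniform variable $\xi_e$ on $[0,1]$, put $e$ in $A'$ if $\xi_e<a_e$, and put $e$ in $F$ if $\xi_e>1-b_e$.

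Then $(U,A')$ has the law of $(U,A)$, and $(U,F)$ has its correct law. Set $W=U\setminus F$, draw $A$ from its conditional law given $(U,F)$, and let $G=A'\cap F$. With $d_e=\mathrm{kl}(a_e\|r)+\mathrm{kl}(b_e\|s)$, the chain rule gives

$$E\sum_{e\in U}d_e\le2K. \tag{5}$$

An element can enter $G$ only if $a_e+b_e>1$. In that case one of the two probabilities exceeds $1/2$, so

$$d_e\ge\mathrm{kl}(1/2\,\|\,r)\ge\tfrac12\ln(1/(4r)). \tag{6}$$

Together, (5) and (6) give the first bound in (4).

For the second bound, color the elements of $U$ according to whether they lie in $A'$, in $F\setminus A'$, or in neither. Given the past, the color of $e$ has law $(a_e,b'_e,1-a_e-b'_e)$, where $b'_e=\min(b_e,1-a_e)$. Write $\ell(x,y)=x\ln(x/y)-x+y$, so that $0\le\ell(x,y)\le(x-y)^2/y$. The relative entropy of the color from $(r,s,1-r-s)$ is

$$\ell(a_e,r)+\ell(b'_e,s)+\ell(1-a_e-b'_e,\,1-r-s).$$

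By convexity, $\ell(b'_e,s)\le\ell(b_e,s)+s\mathbf 1\{b'_e<b_e\}$. When $b'_e<b_e$, (6) gives $s\le d_e$. The first two terms thus sum to at most $2d_e$. By Pinsker's inequality, the third is at most $\frac43(|a_e-r|+|b_e-s|)^2\le\frac43d_e$.

Compare now with $U\sim\mu_u$ and independent colors of law $(r,s,1-r-s)$. By the chain rule, convexity and (5), the relative entropy of $U$ together with its coloring is at most $K+4\cdot2K=9K$. The pair

$$(A',W\cup G)=\bigl(A',\,U\setminus(F\setminus A')\bigr)$$

is a function of the colored set. Under the comparison law it is distributed as $P_{p,t}$, because $ur=p$ and $u(1-s)=t$. Data processing completes the proof. ∎

We can now prove the correlation inequality. Its form is that of reverse hypercontractivity (Mossel, Oleszkiewicz, and Sen 2013), which fails for nested pairs without a further assumption: take $h(A)=\mathbf 1\{e\in A\}$ and $\omega(D)=\mathbf 1\{e\notin D\}$. Assumptions similar to spreadness are used for forward hypercontractivity by Keevash, Lifshitz, Long, and Minzer (2024).

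**Theorem 7** Take the parameters (3), and let $(A,D)\sim P_{p,1/M}$ on any finite set. Let $h$ and $\omega$ take values in $[0,1]$, with $Eh(A)\ge\tau$ and $E\omega(D)\ge\varepsilon$. If $h$ is spread, then

$$E\bigl[h(A)\,\omega(D)\bigr]\ge\zeta^{500}. \tag{7}$$

*Proof.* Suppose that (7) fails. Choose $t$ with $1-(1-t)^2=1/M$, so that $t\ge1/(2M)$. Define $\psi(W)=E\,\omega(W\cup V)$, where $V\sim\mu_t$. Then

$$E_{\mu_t}\psi\ge\varepsilon,\qquad E_{P_{p,t}}\bigl[h(A)\psi(W)\bigr]<\zeta^{500}. \tag{8}$$

In particular, $\mu_t(\psi\ge\varepsilon/2)\ge\varepsilon/2$.

Draw $A$ from the law proportional to $h\mu_p$. Independently, draw $W$ from $\mu_t$ conditioned on $\psi(W)\ge\varepsilon/2$. The joint density is at most $2/(\tau\varepsilon)\le\zeta^{-7}$. Also $r\le2M\beta^2\le\beta/4$, so Lemma 6 applies with $K=7\Lambda$. Put $m=\lceil224\Lambda/\ln(1/\beta)\rceil$. We exclude three events.

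- By (4) and Markov's inequality, $P(|G|>m)\le1/8$.
- Since $A'$ has law proportional to $h\mu_p$, we have $P(h(A')<\tau/8)\le1/8$.
- Let $\mathcal E=\{(A,W):h(A)\ge\tau/8,\ \psi(W)\ge\zeta^{226}\}$. By (8), $P_{p,t}(\mathcal E)\le8\zeta^{268}\le\zeta^{256}$. The entropy inequality $Q(\mathcal E)\ln(1/P(\mathcal E))\le\mathrm{KL}(Q\|P)+\ln2$ and (4) give
$$P\bigl((A',W\cup G)\in\mathcal E\bigr)\le\frac{63\Lambda+\ln2}{256\Lambda}\le\frac14 .$$

Therefore, with probability at least $1/2$,

$$|G|\le m\quad\text{and}\quad\psi(W\cup G)<\zeta^{226}. \tag{9}$$

Fix a value of $W$ for which (9) has conditional probability at least $1/2$. Given this value, $A$ is still $4\beta$-spread by independence. Since $G\subseteq A$, conditioning also on (9) leaves $G$ $8\beta$-spread. Lemma 5 gives a family $\mathcal G$ of sets satisfying (9) that carries a $24\beta$-spread law, with

$$|\mathcal G|\le\lceil4(4\beta)^{-m}\rceil\le\beta^{-m}\le\zeta^{-225}.$$

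We have $m\le225(k+\ln(1/\varepsilon))$, and hence $\ln(4m/\varepsilon)\le5\ln(2k/\varepsilon)$. By (3), $70\cdot24\beta\ln(4m/\varepsilon)\le1/(2M)\le t$. Lemma 4 shows that $V$ contains a member of $\mathcal G$ with probability at least $1-\varepsilon/4$. Consequently,

$$\psi(W)\le\frac\varepsilon4+\sum_{G\in\mathcal G}E\bigl[\mathbf 1\{G\subseteq V\}\,\omega(W\cup V)\bigr]\le\frac\varepsilon4+\sum_{G\in\mathcal G}\psi(W\cup G)\le\frac\varepsilon4+\zeta<\frac\varepsilon2 .$$

This contradicts the choice of $W$. ∎

The next lemma shows that Step 2 detects any failure of spreadness.

**Lemma 8** Suppose that $h[\emptyset]\ge\tau$, that $h$ is not spread, and that the search and estimates in a round of Step 2 are correct. Then some candidate qualifies, and every qualifying candidate satisfies $h[B]\ge\beta^{|B|}h[\emptyset]$.

*Proof.* Choose $B_2$ with $h[B_2]>(4\beta)^{|B_2|}h[\emptyset]$. Since $h[B_2]\le\beta^{2|B_2|}$, we have $\beta^{|B_2|}\ge\tau$. Put $c(B)=(p(1-p))^{|B|/2}\hat h(B)$. Expanding the products gives

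$$h[B]=\sum_{B'\subseteq B}p^{|B\setminus B'|}c(B'),\qquad c(B)=\sum_{B'\subseteq B}(-p)^{|B\setminus B'|}h[B'] .$$

By the first identity and the binomial theorem, some nonempty $B_1\subseteq B_2$ has $|c(B_1)|>(4\beta-p)^{|B_1|}h[\emptyset]$. Hence $|\hat h(B_1)|\ge\tau$, and the search returns $B_1$. By the second identity, some nonempty $B\subseteq B_1$ has

$$h[B]>(4\beta-2p)^{|B|}h[\emptyset]\ge3\beta^{|B|}h[\emptyset].$$

For every candidate, the estimation error is at most $\tau^2/10\le\beta^{|B|}h[\emptyset]/10$. The estimate of $h[\emptyset]$ has relative error at most $1/10$. Thus this $B$ qualifies, and any qualifying candidate has $h[B]\ge1.7\,\beta^{|B|}h[\emptyset]$. ∎

Now fix a subregion $\sigma^*$ with closed digit set $T$, where $|T|\le k$ and $\phi(\sigma^*)\le\zeta^{503}$. For closed $H\subseteq T$, let $\sigma_H$ be the subregion with digit set $H$ that contains $\sigma^*$.

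For $x\in\sigma_H$, draw $Y$ uniformly from $\sigma_H$, and let $D$ be the set of digits in $I_0\setminus H$ on which $Y$ agrees with $x$. Define $\omega_x(D)=E[z(Y)\mid D]$. Then $D\sim\mu_{1/M}$ and $E\omega_x(D)=\phi(\sigma_H)$. Call $x\in\sigma^*$ *typical* if, for every closed $H\subseteq T$,

$$E_{P_{p,1/M}}\bigl[q_x(A)\omega_x(D)\bigr]<\zeta^{500},\qquad E_{\mu_p}\bigl[q_x(A)\mid T\setminus H\subseteq A\bigr]\ge\tfrac12. \tag{10}$$

**Lemma 9** Typical points make up at least half the volume of $\sigma^*$.

*Proof.* Fix $H$, and let $X,Y$ be independent and uniform on $\sigma_H$. Let $D$ be their agreement set, and form $A$ by retaining its elements with probability $pM$. The pair $(A,D)$ is independent of $Y$, and $q_X(A)=q_Y(A)$. With $\Phi=\phi(\sigma(Y,H\cup A))$, the average over $X$ of the first expectation in (10) is therefore

$$E\bigl[q_Y(A)z(Y)\bigr]=E\bigl[(1-\Phi)^J\Phi\bigr]\le1/J .$$

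By Markov's inequality, the first condition fails on a fraction at most $\zeta$ of $\sigma_H$, and hence on a fraction at most $M^k\zeta$ of $\sigma^*$.

Next let $X$ be uniform on $\sigma^*$. For every $A\supseteq T\setminus H$, we have $E[1-q_X(A)]\le J\phi(\sigma^*)\le2\zeta^2$. The second condition thus fails with probability at most $4\zeta^2\le\zeta$. Summing over $H$ gives at most $2^k(M^k+1)\zeta\le1/2$. ∎

The following proposition says that each correct digit costs only a factor of order $\beta$ in probability.

**Proposition 10** Let $\lambda=\beta/27$. Suppose that the anchor is a typical point of $\sigma^*$, that $H\subseteq T$, and that $\phi(\sigma_H)>\varepsilon$. Taking $B^*=\emptyset$ if the dive ends before a set is chosen, we have

$$E\bigl[\mathbf 1\{\emptyset\ne B^*\subseteq T\setminus H\}\,\lambda^{-|B^*|}\bigr]\ge1. \tag{11}$$

*Proof.* Here $H\ne T$, so $|H|<k$. Consider the event, of probability at least $1/2$, that all searches and estimates are correct.

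Whenever the loop continues, $h[\emptyset]\ge\tau$. Since $h\le q_x$, Theorem 7 and (10) show that $h$ is not spread. By Lemma 8, a set $B$ is appended, and $h[\emptyset]$ is multiplied by at most $1-\beta^{|B|}/2$. Just before the latest addition $h[\emptyset]\ge\tau$, so at all times

$$w:=\sum_l\beta^{|B_l|}\le2\ln(1/\tau)+1\le13\Lambda .$$

Each summand is at least $\tau$. Hence the dive is not pruned, and the loop ends with $h[\emptyset]\le3\tau$.

Write $T'=T\setminus H$, and let $N(A)$ count the indices $l$ with $B_l\subseteq A$. The final function is $h=q_x2^{-N}$. Let $E'$ denote expectation under $\mu_p$ conditioned on $T'\subseteq A$. Jensen's inequality and (10) give

$$\tfrac12\,4^{-E'N}\le(E'q_x)\,2^{-E'[q_xN]/E'q_x}\le E'h\le\frac{3\tau}{p^k}\le3\zeta^4 .$$

Thus $E'N=\sum_lp^{|B_l\setminus T'|}\ge2\Lambda$. The sets disjoint from $T'$ contribute at most $\beta w\le\Lambda$, and so

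$$\sum_{l:\,B_l\cap T'\ne\emptyset}p^{|B_l\setminus T'|}\ge\Lambda. \tag{12}$$

Step 4 chooses $l$ and leaves exactly $B^*=B_l\cap T'$ with probability

$$\frac{\beta^{|B_l|}}w\,\beta^{|B_l\setminus T'|}(1-\beta)^{|B_l\cap T'|}=\frac{p^{|B_l\setminus T'|}}w\,\bigl(\beta(1-\beta)\bigr)^{|B_l\cap T'|}.$$

Since $\beta(1-\beta)/\lambda\ge26$, (12) shows that the left side of (11) is at least $\frac12\cdot26\Lambda/(13\Lambda)=1$. ∎

We now obtain the main result.

**Theorem 11** Let $f$ be measurable, and let the noise be symmetric and satisfy (1). With probability at least $1-\alpha$, the output of LPBnB has both of the following properties.

(i) Every returned subregion has depth at most $k$ and concentration at least $1-3\varepsilon$.

(ii) Every subregion $\sigma^*$ of depth at most $k$ with $\nu(\sigma^*\setminus L^-)\le\eta\,\nu(\sigma^*)$ is contained in a returned subregion. In particular, this holds whenever $\sigma^*\subseteq L^-$.

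For an absolute constant $C$, the number of evaluations is at most

$$N_0R_0+\kappa^{-2}\,n\ln^2(2n/\alpha)\,\bigl(M\ln(2k/\varepsilon)\bigr)^{Ck}\varepsilon^{-C}, \tag{13}$$

and the running time is $O(n)$ times this bound.

*Proof.* Assume the conclusion of Lemma 1 and the correctness of Step 5. Together they fail with probability at most $3\alpha/4$. A returned subregion has $(1-\eta)(1-\mathscr C(\sigma))\le\phi(\sigma)\le2\varepsilon$, which proves (i).

Let $\sigma^*$ be as in (ii), so that $\phi(\sigma^*)\le2\eta\le\zeta^{503}$. Call a dive successful if it records a subregion containing $\sigma^*$ with $\phi\le\varepsilon$. We claim that, from a typical anchor and a closed $H\subseteq T$, the probability of success is at least $\lambda^{|T\setminus H|}$.

The claim is immediate if $\phi(\sigma_H)\le\varepsilon$, which includes the case $H=T$. Otherwise we use induction on $|T\setminus H|$. If $\emptyset\ne B^*\subseteq T\setminus H$, the new closed set lies in $T$ and has gained at least $|B^*|$ digits. By (11), the probability of success is at least

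$$E\bigl[\mathbf 1\{\emptyset\ne B^*\subseteq T\setminus H\}\,\lambda^{|T\setminus H|-|B^*|}\bigr]\ge\lambda^{|T\setminus H|}.$$

By Lemma 9, each dive therefore succeeds with probability at least $\frac12M^{-k}\lambda^k\ge\zeta^2$. All $N_1$ dives fail with probability at most $(\alpha/4)(2nM)^{-k}$. Step 5 retains every recorded subregion with $\phi\le\varepsilon$, so a union bound over $\sigma^*$ proves (ii).

For the cost, note that $k$, $M$, $\Lambda$, $1/\tau$ and $J$ are all at most $\zeta^{-O(1)}$. A dive has $\zeta^{-O(1)}$ rounds, and each round has at most $4\tau^{-3}$ candidates. By Lemma 2 and Hoeffding's inequality, a dive uses $n\ln(2n)\zeta^{-O(1)}$ tests. Step 5 uses $O(kN_1\varepsilon^{-2}\ln(kN_1/\alpha))$ tests. Each test uses $O(\kappa^{-2}\Lambda)$ evaluations, and the remaining work per test is $n\zeta^{-O(1)}$. Substituting (3) gives the stated bounds. ∎

By (ii), the largest returned subregion is at least as large as any subregion of depth at most $k$ inside $L^-$, whichever splitting rule produces it. For fixed $M$ and $\varepsilon$, the factor in (13) that depends on $k$ is

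$$(\ln k)^{O(k)}=(1/v)^{O(\log\log\log(1/v))}.$$

## 4 HARD TEST PROBLEMS

This section shows that the dependence on the volume is essentially unavoidable, even without noise. Section 4.1 constructs the test problems, and Section 4.2 derives the lower bounds.

### 4.1 Setup

Take $M=2$ and $\delta=1/2$. Associate with coordinate $i$ the sign $u_i=+1$ if $x_i<1/2$, and $u_i=-1$ otherwise. Given a condition $\Gamma$ on some of the signs, add $k+1$ further coordinates. Set $f=0$ if $\Gamma$ holds or the product of the added signs is $+1$, and set $f=1$ otherwise. Then $L=L^-=\{f=0\}$. A subregion $\sigma$ of depth at most $k$ leaves an added sign free, so

$$\mathscr C(\sigma)=\tfrac12+\tfrac12P(\Gamma\mid\sigma). \tag{14}$$

We use the randomized form of Gap-ETH (Dinur 2016; Manurangsi and Raghavendra 2017), which is a standard but unproved hypothesis. It asserts that there are $\gamma_0,c_0>0$ such that no bounded-error algorithm running in time $O(2^{c_0m})$ distinguishes two kinds of 3-CNF formulas with $m$ clauses. The first kind is satisfiable. The second is *far from satisfiable*, meaning that every assignment violates at least $\gamma_0m$ clauses. By the linear-size reduction of Papadimitriou and Yannakakis (1991), we may assume that each variable occurs a bounded number of times.

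We group the clauses, in the spirit of Lokshtanov, Marx, and Saurabh (2018). Divide them into $k=\lceil m/b\rceil$ groups of at most $b$ clauses, where $b\le m$. A *label* of a group is an assignment to its variables that satisfies its clauses. Introduce one coordinate for each label of each group, and form the following *blocks*.

- For each group, take all its labels.
- For each ordered pair of distinct groups and each variable they share, take the labels of the first group that make it true, together with the labels of the second that make it false.

Each block has at most $w=2\cdot8^b$ elements. A satisfying assignment selects $k$ labels that meet every block exactly once.

If the formula is far from satisfiable, then every set of at most $k$ labels misses at least $\gamma_0k/4$ pairwise disjoint blocks. To see this, suppose that $e_0$ groups have no selected label. At most $e_0$ groups then have more than one. Among the groups with exactly one, take a maximal collection of disjoint conflicting pairs, say $e_1$ pairs. The remaining labels are consistent, so some assignment violates at most $2(e_0+e_1)b$ clauses. Hence $e_0+e_1\ge\gamma_0m/(2b)\ge\gamma_0k/4$. Each empty group and each conflicting pair supplies a missed block, and these blocks are disjoint.

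### 4.2 Results and Discussion

Say that an algorithm *succeeds* if, given $k$ and evaluations of $f$, it returns with probability at least $2/3$ a subregion of depth at most $k$ and concentration at least $4/5$. The first bound is unconditional.

**Proposition 12** An algorithm that succeeds whenever $L$ contains a subregion of volume $v=2^{-k}$ needs at least $2/(3v)-1$ evaluations in the worst case.

*Proof.* Let $\Gamma$ require the first $k$ signs to equal a hidden uniformly random pattern. By (14), the only acceptable output is the subregion defined by that pattern. Fix the algorithm's randomness, and consider its run when no evaluation meets the pattern. With $N$ evaluations, it can succeed only if the pattern is met in this run or is the one it outputs. This has probability at most $(N+1)2^{-k}$. ∎

**Theorem 13** Assume randomized Gap-ETH, and let $M=2$.

(i) There is $c>0$ such that no algorithm with running time $(\ln k)^{ck}\mathrm{poly}(n)$ succeeds whenever $L$ contains a subregion of depth $k$.

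(ii) For each fixed $0<s<1$ there is $c>0$ such that no algorithm with running time $k^{ck}\mathrm{poly}(n)$ succeeds whenever some subregion of depth $k$ has concentration at least $1-e^{-k^s}$.

Both statements concern large $k$ and hold for deterministic objectives with values in $\{0,1\}$.

*Proof.* In each case we choose $\Gamma$ so that a satisfiable formula gives the promised subregion. For a formula far from satisfiable, all subregions of depth at most $k$ will have concentration $1/2+o(1)$. The dimension and the cost of an evaluation are polynomial in $m$. We can then distinguish the two kinds of formulas by running the algorithm a constant number of times, up to its time limit, and estimating the concentration of its outputs.

(i) Take $b=\lfloor\frac13\log_2(\frac14\log_2m)\rfloor$, so that $w\le\frac12\log_2m$. Let $\Gamma$ require every block to contain a sign $+1$. For a satisfiable formula, fixing the $k$ selected signs to $+1$ gives a subregion inside $L$.

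Otherwise, consider the labels that a subregion $\sigma$ forces to be $+1$. They miss at least $\gamma_0k/4$ disjoint blocks. Each of these independently violates $\Gamma$ with probability at least $2^{-w}\ge m^{-1/2}$. Thus

$$P(\Gamma\mid\sigma)\le\exp\bigl(-\gamma_0k/(4\sqrt m)\bigr)=o(1).$$

Finally, $k\ln\ln k=O(m)$. The running time is $2^{O(cm)}\mathrm{poly}(m)$, which contradicts Gap-ETH for small $c$.

(ii) Take $b=\lfloor(1-s)(\log_2m)/15\rfloor$. All labels of a given group lie in the same number of blocks, and this number is $O(b)$. Repeat the group blocks so that every label lies in exactly $d=O(b)$ blocks. Define

$$Q(u)=\sum_{B}\Bigl[\Bigl(\sum_{i\in B}u_i-1\Bigr)^2-|B|\Bigr],$$

where the sum is over blocks, and let $\Gamma$ be the condition $Q\le-dk+\gamma_0k/8$.

Suppose that $\sigma$ fixes $j\le k$ label signs, whose sum within $B$ is $t_B$. Then

$$E[Q\mid\sigma]=\sum_B(t_B-1)^2-dj .$$

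This equals $-dk$ on the subregion given by a satisfying assignment. For a formula far from satisfiable it is at least $-dk+\gamma_0k/4$, since every missed block has $t_B\le0$.

There are at most $kw$ label signs, and each changes $Q$ by $O(dw)$. By the bounded differences inequality, a deviation of $\gamma_0k/8$ from the conditional mean has probability $\exp(-\Omega(k/(d^2w^3)))$. This is at most $e^{-k^s}$ for large $m$, because $w^3=O(m^{3(1-s)/5})$. Both required properties now follow from (14). Since $k\ln k=O(m/(1-s))$, a small $c$ again contradicts Gap-ETH. ∎

Part (i) matches Theorem 11, and part (ii) matches Proposition 3. Part (ii) also explains the very small tolerance $\eta$ in Theorem 11. For fixed $M$ and $\varepsilon$ we have $\eta=e^{-\Theta(k\ln\ln k)}$. Under Gap-ETH, this cannot be relaxed to $e^{-k^s}$ for any $s<1$ without losing the logarithmic base.

## 5 CONCLUSIONS

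We have given a branching rule for PBnB that competes with every choice of splitting coordinates, for any measurable objective with symmetric noise satisfying (1). At a fixed concentration and branching factor, it matches any subregion of volume $v$ inside the inner target set. Its number of evaluations is nearly linear in the dimension times $(1/v)^{O(\log\log\log(1/v))}$. For binary splits, Gap-ETH implies that this exponent has the optimal order. It also implies that competing with merely concentrated subregions is strictly harder.

Several limitations remain. The constants in (3) are far too large for direct use, and we report no numerical experiments. The guarantees concern individual $M$-ary subregions, and do not cover boxes with arbitrary endpoints or the concentration of the union of the returned list. We also do not know whether, for binary splits and fixed concentration, volume $v^{O(1)}$ can be attained in time polynomial in $n$ and $1/v$.
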